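\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Sandboxing Controllers with Bounded Private Information]{Sandboxing Controllers with Bounded Private Information for Stochastic Cyber-Physical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unverified controller of a stochastic system can be sandboxed by a supervisor that replaces dangerous inputs with those of a safety advisor. The usual probabilistic guarantees presume that the controller knows no more than the supervisor. We relax this assumption for systems with a known model, a finite input set and a finite horizon. The state may be continuous and partially observed. Suppose that the controller's private information raises the probability of any event concerning the present state and the future noise by a factor of at most $K$. For every tolerance $\rho>0$ that the advisor can meet, we construct a supervisor under which every such controller reaches the unsafe set with probability at most $\rho$. A controller that has no private information, and would fail with probability $r$ on its own, is overruled with probability at most $Kr/\rho$, whatever the horizon. For $K>1$ and $0<2Kr\le\rho\le1/2$, this bound is exactly optimal in the worst case over systems, even among randomized supervisors. We also show that the History-based Supervisor of Zhong, Zamani and Caccamo has worst-case risk $2\rho-\rho^2$, rather than the claimed $\rho$, against controllers without private information.
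\end{abstract}

\maketitle

\section{Introduction}

Cyber-physical systems increasingly rely on controllers that cannot be verified, such as neural networks or third-party software. The Safe-visor architecture of Zhong, Zamani and Caccamo \cite{ZZC} places such a controller in a sandbox. A \emph{Safety Advisor} computes the input that minimizes the probability of reaching an unsafe set. A \emph{Supervisor} then chooses, at each instant, between this input and the one proposed by the controller. The main theorem of \cite{ZZC} (Theorem 3.4 there) concerns a finite, fully observed Markov decision process (MDP). It asserts that a history-based acceptance test keeps the probability of failure below a tolerance $\rho$.

That model assumes that the controller has no information which the Supervisor lacks. In practice the unverified component may have a camera, a weather forecast or a network connection of its own. Its proposals are then correlated with quantities that the Supervisor treats as fresh randomness. Even a very weak correlation can accumulate over time and turn a small probability of failure into near certainty (Proposition~\ref{prop:collapse}).

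In this paper we measure private information by a likelihood-ratio bound $K\ge1$. This bound concerns the signals available to the controller, and nothing is assumed about how the controller uses them. For a known model with finitely many inputs and a finite horizon, we prove the following.
\begin{enumerate}
\item For every feasible tolerance $\rho>0$, a new Supervisor keeps the probability of failure at most $\rho$ for all controllers satisfying the bound $K$. The state space may be any Borel space, and it may be partially observed. A controller without private information, whose own probability of failure is $r$, is overruled with probability at most $Kr/\rho$ (Theorem~\ref{thm:main}). Thus the factor $K$ is paid once, although the controller may receive new information at every step.
\item For $K>1$, $0<Kr\le1/4$ and $\rho\le1/2$, we determine exactly the best guarantee on interventions that can hold for all systems. Our Supervisor attains it, using at most one initial coin toss (Theorem~\ref{thm:opt}).
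\item Suppose instead that the state is fully observed, there are $m$ inputs, the horizon is $H$, and the controller sees the next $d$ noise samples exactly. Then the same Supervisor works with $Hm^d$ in place of $K$. This order is necessary when $m\ge2$, $H\ge2d$ and $\rho\le1/8$ (Theorem~\ref{thm:preview}).
\end{enumerate}
For $K=1$ and a finite, fully observed MDP, the first result gives the safety guarantee sought in \cite{ZZC}. A different test is needed even in that case, because the theorem of \cite{ZZC} is incorrect as stated (Proposition~\ref{prop:old}).

\subsection*{Related Work}

Switching to a verified fallback is the idea behind the Simplex architecture \cite{Sha}, and shields \cite{ABE} play a similar role for reactive systems. The Safe-visor architecture was extended to automaton specifications and approximate abstractions in \cite{ZLC}, and to stochastic games in \cite{ZCZC}. Our counterexample concerns the test of \cite{ZZC} only.

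Shields with a global probabilistic guarantee are known for MDPs. Hamel-De le Court, Belardinelli and Goodall \cite{HBG} add a risk budget to the state. Heck et al.\ \cite{HMA} prove that a safe shield cannot in general leave every safe policy unchanged, and they construct safe shields with weaker forms of permissiveness. In both works the policy sees only the history of the MDP. The canonical shields of \cite{HMA} always pass inputs that are optimal for safety, so Proposition~\ref{prop:collapse} shows that their guarantee extends to no $K>1$. The robust shield of \cite{HBA} allows an adversary to choose the transition probabilities. Private information about the next step could be modelled in this way. The adversary could then also bias every step taken by the fallback, and this bias compounds over the horizon.

Closest to our setting is the work of Wan et al.\ \cite{WXL}, in which the controller may see the hidden state and all past noise. Their gate admits inputs that are viable throughout a confidence set, and safety follows from an assumed design-time certificate. They also prove a one-step trade-off between reliability and usefulness. They need no likelihood-ratio bound, so neither model contains the other. Our results cover forecasts of future noise, bound interventions by the controller's own risk, and give the exact trade-off over the whole horizon.

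Several of our tools are classical. The budget update resembles Weitzman's equation for a reservation value \cite{Wei}. Splitting a value into a threshold and an overshoot is standard for prophet inequalities \cite{SC}, and our bound on interventions is a variant of Doob's maximal inequality. The information condition has the form used in approximate differential privacy \cite{DKM}. The main lower bound combines Kelly's gambler with side information \cite{Kel} and a Doob change of measure.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:design} presents the design and states the results, and Section~\ref{sec:case} works through two examples. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

All spaces are Borel spaces, all maps and stochastic kernels are Borel measurable, and all conditional laws are regular. A stochastic kernel on a product of two Borel spaces factors into a marginal kernel and a conditional kernel, both Borel \cite[Chapter~7]{BS}. This fact provides the Bayes filter used below.

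\subsection{Notations}

We write $\overline{0,n}=\{0,\dots,n\}$ and $c^+=\max\{c,0\}$. The indicator of an event $E$ is $\one_E$.

\subsection{Model Description and Problem Formulation}

A \emph{system} with horizon $H\ge1$ is given by
\begin{equation}
x_{t+1}=f(x_t,u_t,w_t),\qquad y_{t+1}=h(x_{t+1}),\qquad t\in\overline{0,H-1}.
\end{equation}
The input set $U$ is finite. The initial state has law $\beta_0$, each noise sample $w_t$ has law $P_w$, and these variables are independent. Sensor noise can be included in the state. The unsafe set $\A^c$ is made absorbing, so that failure is the event $F=\{x_H\in\A^c\}$. We call $\PP(F)$ the \emph{risk}.

The system is \emph{fully observed} if $x_0$ is deterministic and $h$ is the identity. A \emph{finite MDP} is a fully observed system with finitely many states.

The observed history is $I_t=(u_0,y_1,\dots,u_{t-1},y_t)$, with $I_0$ empty. The filter $\beta_t$ and the observation kernel $T_t$ are defined recursively. If $(x,w)$ has law $\beta_t(\cdot|I_t)\otimes P_w$ and $x'=f(x,u,w)$, then $(h(x'),x')$ has law
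\begin{equation}\label{eq:filter}
T_t(dy|I_t,u)\,\beta_{t+1}(dx'|I_t,u,y).
\end{equation}
In a fully observed system, $\beta_t$ is the point mass at $x_t$. We collect the present state and the future noise in one variable, and record the law that the model assigns to it:
\[
\xi_t=(x_t,w_t,\dots,w_{H-1}),\qquad \nu_t(\cdot|I_t)=\beta_t(\cdot|I_t)\otimes P_w^{\otimes(H-t)}.
\]

\begin{definition}[Controllers and supervisors]
Let $\zeta$ be a random element that contains $x_0$, the noise, and possibly other variables correlated with them. A \emph{controller} receives private signals $z_t=\psi_t(\zeta,u_0,\dots,u_{t-1})$. At time $t$ it proposes an input $\hat u_t\in U$ that is measurable with respect to
\[
\G_t=\sigma(I_t,z_0,\dots,z_t).
\]
A \emph{deterministic supervisor} chooses $u_t\in U$ as a function of $(I_t,\hat u_0,\dots,\hat u_t)$. A \emph{randomized supervisor} is a deterministic one drawn at random, independently of $\zeta$. An \emph{intervention} occurs if $u_t\ne\hat u_t$ for some $t$. The \emph{unsupervised risk} of a controller is its risk when $u_t=\hat u_t$ for all $t$.
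\end{definition}

\begin{definition}[Bounded private information]\label{def:informed}
Let $K\ge1$ and $\delta\ge0$. A controller is \emph{$(K,\delta)$-informed} if the following holds in closed loop with every deterministic supervisor. There are $\G_t$-measurable variables $\delta_t\ge0$ with $\sum_{t=0}^H\EE\delta_t\le\delta$ such that, almost surely,
\begin{equation}\label{eq:dom}
\PP(\xi_t\in S\mid\G_t)\le K\nu_t(S|I_t)+\delta_t
\end{equation}
for all $t\in\overline{0,H}$ and all Borel sets $S$. When $\delta=0$, the controller is \emph{$K$-informed}. It is \emph{uninformed} if its only signal is a random seed independent of $x_0$ and the noise.
\end{definition}

For an uninformed controller, induction on \eqref{eq:filter} shows that $\xi_t$ has conditional law $\nu_t$ given $\G_t$. Every randomized, history-dependent policy is therefore $1$-informed. Here are two examples with private information.
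\begin{enumerate}
\item \emph{A forecast.} The system is fully observed, the pairs $(w_t,z_t)$ are independent over time, and the law of $w_t$ given $z_t$ is at most $KP_w$.
\item \emph{A better sensor.} The state set is finite, $z_t=x_t$, and every nonzero probability in the filter is at least $1/K$.
\end{enumerate}

A supervisor is \emph{$(K,\rho)$-safe} if the risk is at most $\rho$ for every $K$-informed controller. Our problem is to design a $(K,\rho)$-safe supervisor that rarely intervenes on uninformed controllers of small unsupervised risk. The supervisor is not told which kind of controller it faces.

\section{Design of Safe-visor}\label{sec:design}

We keep the architecture of \cite{ZZC} and its optimal Safety Advisor. The change is in the Supervisor.

\subsection{Safety Advisor}

Set $V_H(I_H)=\beta_H(\A^c|I_H)$ and, for $t<H$,
\begin{equation}\label{eq:dp}
Q_t(I_t,u)=\int V_{t+1}(I_t,u,y)\,T_t(dy|I_t,u),\qquad V_t(I_t)=\min_{u\in U}Q_t(I_t,u).
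\end{equation}
The Safety Advisor recommends the first minimizer $\mu_t^*(I_t)$ in a fixed ordering of $U$. Our subscript is the current time, whereas in \cite{ZZC} it is the remaining time. We often write $V_t$ for $V_t(I_t)$, and we put $v=V_0$.

If the advisor acts alone, the proposals have no effect and the risk is $v$. No supervisor achieves less with an uninformed controller. A tolerance $\rho$ is therefore feasible exactly when $\rho\ge v$.

\subsection{Supervisor}

We first explain why a new test is needed. In a finite MDP with unsafe sink $\phi$ and transition kernel $T$, the History-based Supervisor of \cite{ZZC} accepts $\hat u_t$ when
\begin{equation}\label{eq:old}
S_t\bigl(1-Q_t(x_t,\hat u_t)\bigr)\ge1-\rho,\qquad S_t=\prod_{k<t}\bigl(1-T(\phi|x_k,u_k)\bigr),
\end{equation}
and otherwise follows the advisor. The horizon is chosen there so that the optimal $H$-step risk is at most $\rho$ from every safe state.

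\begin{proposition}\label{prop:old}
Let $0<\rho<1$. Consider all finite MDPs and horizons with this last property, with a safe initial state, and all uninformed controllers. The supremum of the risk under the test \eqref{eq:old} is $2\rho-\rho^2$.
\end{proposition}

The proof in \cite{ZZC} uses \eqref{eq:old} along every path, but the inequality can fail at instants when the advisor is in control. Private information causes a second and larger difficulty.

\begin{proposition}\label{prop:collapse}
Let $K>1$, $0<Kr\le1/4$ and $\varepsilon>0$. There is a finite MDP in which every uninformed controller has risk $r$, and $Q_t(I_t,u)=V_t(I_t)$ for all inputs and reachable histories, yet some $K$-informed controller has unsupervised risk at least $1-2\varepsilon$.
\end{proposition}

A safe Supervisor must therefore sometimes reject inputs that look exactly as safe as the advisor's. Ours maintains a ceiling $b_t$ on the value $V_t$, and hands control to the advisor permanently once the ceiling is crossed. At each step it lowers the ceiling by the expected amount of the overshoot.

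\begin{definition}[Overshoot-based Supervisor]\label{def:sup}
Fix a budget $\theta>0$ and put $b_0=\theta$. At each time $t<H$, proceed as follows.
\begin{enumerate}
\item If $V_t>b_t$, follow the advisor at time $t$ and at all later times.
\item Otherwise, apply $u_t=\hat u_t$ if $Q_t(I_t,\hat u_t)\le b_t$, and $u_t=\mu^*_t(I_t)$ if not. Then let $b_{t+1}$ be the largest $b\ge0$ such that
\begin{equation}\label{eq:update}
\int\max\{V_{t+1}(I_t,u_t,y),\,b\}\,T_t(dy|I_t,u_t)\le b_t.
\end{equation}
\end{enumerate}
\end{definition}

The left side of \eqref{eq:update} is continuous and nondecreasing in $b$, and is at least $b$. At $b=0$ it equals $Q_t(I_t,u_t)\le b_t$. Hence $b_{t+1}\in[0,b_t]$ exists, is measurable, and gives equality in \eqref{eq:update}. Equivalently,
\begin{equation}\label{eq:charge}
b_t-b_{t+1}=\int\bigl(V_{t+1}(I_t,u_t,y)-b_{t+1}\bigr)^+\,T_t(dy|I_t,u_t).
\end{equation}

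\begin{theorem}\label{thm:main}
For every system as in Section~\ref{sec:problem}, the Overshoot-based Supervisor with budget $\theta$ has the following properties.
\begin{enumerate}
\item[(a)] For all $K\ge1$ and $\delta\ge0$, every $(K,\delta)$-informed controller satisfies
\[
\PP(F)\le\max\{v,\;K\theta+\delta\}.
\]
\item[(b)] For an uninformed controller with unsupervised risk $r$, the probability of an intervention is at most $r/\theta$.
\end{enumerate}
In particular, if $\rho\ge v$ and $\rho>0$, then the budget $\theta=\rho/K$ gives a $(K,\rho)$-safe supervisor, and the bound in \textup{(b)} is $Kr/\rho$.
\end{theorem}

Part (b) is a guarantee of functionality. The supervised and unsupervised runs coincide unless an intervention occurs. So the probability that an uninformed controller completes any given task falls by at most $r/\theta$. The Supervisor needs to know neither the task nor $r$.

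In a finite MDP, the values $V_{t+1}$ can be computed and sorted offline. The left side of \eqref{eq:update} is piecewise linear, with these values as breakpoints. Each step then takes a number of arithmetic operations linear in the number of states, as for \eqref{eq:old}. The only memory needed between steps is $b_t$ and a flag for the permanent switch.

\subsection{Optimality of the Supervisor}

Fix $K$, $\rho$ and $r$. For a system $\Sigma$, including its horizon, define
\[
\Pi(\Sigma)=\sup_{\text{supervisors}}\ \inf_{\text{controllers}}\ \PP(\text{no intervention}).
\]
The supremum is over all randomized $(K,\rho)$-safe supervisors. They may depend on $\Sigma$ and $r$, and may substitute any input. The infimum is over all uninformed controllers with unsupervised risk at most $r$.

\begin{theorem}\label{thm:opt}
Let $K>1$, $0\le v\le\rho\le1/2$ and $r\ge v$. Suppose that $\kappa=Kr\in(0,1/4]$, and put $a_*=\kappa+\sqrt{\kappa(\kappa-v)}$. Then
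\begin{equation}\label{eq:value}
\inf_{\Sigma:\,V_0=v}\Pi(\Sigma)=
\begin{cases}
1-\dfrac{\kappa}{\rho}&\text{if }\rho\ge a_*,\\[2ex]
\dfrac{\rho-v}{(\sqrt\kappa+\sqrt{\kappa-v})^2}&\text{if }\rho\le a_*.
\end{cases}
\end{equation}
The infimum is the same over finite MDPs with two inputs. On every system with $V_0=v$, the following $(K,\rho)$-safe supervisor achieves at least this value. With $a=\max\{\rho,a_*\}$, use Definition~\ref{def:sup} with budget $a/K$ with probability $(\rho-v)/(a-v)$, and otherwise use the advisor alone.
\end{theorem}

Since $a_*\le2\kappa$, the single deterministic Supervisor with $\theta=\rho/K$ is optimal in this sense simultaneously for all $r$ with $0<2Kr\le\rho\le1/2$.

A controller that sees continuous noise exactly satisfies no bound $K<\infty$. We say that a controller has \emph{$d$-step preview}, for $d\ge1$, if its signals up to time $t$ consist of an independent seed and the samples $w_k$ with $k\le t+d-1$.

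\begin{theorem}\label{thm:preview}
Consider fully observed systems with $m$ inputs and horizon $H$.
\begin{enumerate}
\item[(a)] Under the Overshoot-based Supervisor with budget $\theta$, every controller with $d$-step preview has risk at most $\max\{v,Hm^d\theta\}$.
\item[(b)] Let $m\ge2$, $H\ge2d$ and $0<\rho\le1/8$. There is a finite MDP with $v=0$ and the following property. If a randomized supervisor has risk at most $\rho$ for all controllers with $d$-step preview, then it intervenes with probability at least $1/2$ on some uninformed controller of unsupervised risk at most $16\rho/(Hm^d)$.
\end{enumerate}
\end{theorem}

With $\theta=\rho/(Hm^d)$, Theorem~\ref{thm:main}(b) bounds the probability of intervention by $1/2$ whenever $r\le\rho/(2Hm^d)$. This matches the threshold in (b) up to a factor of $32$.

\section{Case Study}\label{sec:case}

The figures in this section are calculated from the formulas above. No simulation is involved.

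\subsection{A Repeated Gamble}\label{sec:gamble}

Let $\rho,\varepsilon\in(0,1)$, and define $\alpha\in(0,\rho)$ by $(1-\alpha)(1-\varepsilon\rho)=1-\rho$. The states are $s_0$ (initial), $s_1$, $s_2$, a safe sink and $\phi$. The inputs are $0$ and $1$.
\begin{itemize}
\item From $s_0$ and $s_1$, input $0$ leads to the safe sink.
\item From $s_0$, input $1$ leads to $\phi$ with probability $\alpha$, and otherwise to $s_1$.
\item From $s_1$, input $1$ leads to $s_2$ with probability $\varepsilon$, and otherwise back to $s_1$.
\item From $s_2$, either input leads to $\phi$ with probability $\rho$, and otherwise to the safe sink.
\end{itemize}
The optimal risk is $\rho$ at $s_2$ and zero at the other safe states. (The horizon in \cite{ZZC} is also required to be maximal. To arrange this, add an isolated state that fails with probability $1-(1-\rho)^{1/H}$ per step.)

Let the controller always propose $1$. The test \eqref{eq:old} accepts at $s_0$, because $\alpha<\rho$. It also accepts at every visit to $s_1$, where $S_t=1-\alpha$ and $Q_t\le\varepsilon\rho$. For $H\ge2$ the risk is therefore
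\begin{equation}\label{eq:gamble}
1-\frac{1-\rho}{1-\varepsilon\rho}\Bigl(1-\rho\bigl(1-(1-\varepsilon)^{H-2}\bigr)\Bigr),
\end{equation}
which exceeds $\rho$ as soon as $H\ge4$.

Take $\rho=0.1$, $\varepsilon=1/2$ and $H=4$. Then $\alpha=1/19$, and \eqref{eq:gamble} equals $47/380\approx0.124$. The Overshoot-based Supervisor with $\theta=0.1$ has $b_1=0.05$ and $b_2=0$. It accepts the first gamble at $s_1$ and rejects the second. Its risk is $\frac1{19}+\frac{18}{19}\cdot0.05=0.1$.

\subsection{A Controller with a Forecast}

Consider a fully observed system with finitely many inputs and centred scalar Gaussian noise, such as the temperature model of \cite{ZZC} with quantized inputs. Suppose that the controller may have a forecast of the sign of $w_t$. The forecast is wrong with probability $1/4$, independently of everything else. Then the controller is $3/2$-informed.

If $\rho=1\%$ is feasible, the budget $\theta=1/150$ guarantees it. An uninformed controller with unsupervised risk at most $0.1\%$ then runs without any intervention with probability at least $85\%$, whatever the horizon. By Theorem~\ref{thm:opt}, no $(3/2,1\%)$-safe design can promise more than $85\%$ on all systems.

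\section{Conclusion and Future Work}\label{sec:conclusion}

For known models with finite input sets and horizons, the Safe-visor guarantee can be extended to partial observation and to controllers with bounded private information. The cost is one factor $K$ in the bound on interventions, and this is exactly optimal in the range of Theorem~\ref{thm:opt}.

That optimality concerns the worst system, and a particular system may admit a more permissive supervisor. Our bound on interventions covers uninformed controllers only. Under partial observation, computing \eqref{eq:dp} may also be expensive. These points are left for future work.

\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R_t(I_t,\xi_t)\in\{0,1\}$ indicate whether the run ends in failure when the advisor acts from time $t$ onwards. Given $\xi_t$ and an input $u$, write
\[
x'=f(x_t,u,w_t),\qquad y'=h(x'),\qquad \xi'=(x',w_{t+1},\dots,w_{H-1}).
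\]

\begin{lemma}\label{lem:nominal}
For all $t$ and $I_t$, we have $\int R_t\,d\nu_t=V_t$. Moreover, for $t<H$, every input $u$ and every function $g\ge0$,
\begin{equation}\label{eq:nominal}
\int g(y')R_{t+1}\bigl((I_t,u,y'),\xi'\bigr)\,\nu_t(d\xi_t|I_t)
=\int g(y)V_{t+1}(I_t,u,y)\,T_t(dy|I_t,u).
\end{equation}
\end{lemma}

\begin{proof}
The first identity holds at $t=H$ by definition. Suppose that it holds at $t+1$. By \eqref{eq:filter}, under $\nu_t$ the pair $(y',\xi')$ has law $T_t(dy|I_t,u)\,\nu_{t+1}(d\xi'|I_t,u,y)$. Integrating first over $\xi'$ gives \eqref{eq:nominal}. Taking $g=1$ and $u=\mu_t^*(I_t)$ gives the first identity at $t$.
\end{proof}

\begin{proof}[Proof of part (a)]
If $\theta<v$, the advisor acts throughout and the risk is $v$. Assume now that $\theta\ge v$.

Let $\varphi$ be a $[0,1]$-valued function of $\xi_t$ and of $\G_t$-measurable variables. Integrating \eqref{eq:dom} over the level sets of $\varphi$ gives
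\begin{equation}\label{eq:domf}
\EE[\varphi\mid\G_t]\le K\int\varphi\,d\nu_t+\delta_t,
\end{equation}
where the $\G_t$-measurable variables are held fixed in the integral.

Let $\tau$ be the first $t<H$ with $V_t>b_t$, and let $\tau=H$ if there is none. Then $\tau\ge1$ is a stopping time for $(\G_t)$, the ceilings $b_0,\dots,b_\tau$ are defined, and $\one_F=R_\tau$. For $t\le\tau$, put
\[
\gamma_t=\begin{cases}1&\text{if }V_t\le b_t,\\ b_t/V_t&\text{if }V_t>b_t.\end{cases}
\]
Then $\gamma_tV_t\le b_t$ and $(1-\gamma_t)V_t=(V_t-b_t)^+$. Since $\gamma_t=1$ for $t<\tau$,
\begin{equation}\label{eq:split}
\one_F=\gamma_\tau R_\tau+\sum_{t=0}^{H-1}\one_{\{t<\tau\}}(1-\gamma_{t+1})R_{t+1}.
\end{equation}
We bound the first term using the information condition at time $\tau$, and the sum using the condition one step earlier.

On the event $\{\tau=t\}\in\G_t$, inequality \eqref{eq:domf} and Lemma~\ref{lem:nominal} give
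\[
\EE[\gamma_tR_t\mid\G_t]\le K\gamma_tV_t+\delta_t\le Kb_t+\delta_t.
\]
On the event $\{t<\tau\}\in\G_t$, both $u_t$ and $b_{t+1}$ are $\G_t$-measurable. Given $\G_t$, the factor $1-\gamma_{t+1}$ is thus a function of $y_{t+1}$ alone. By \eqref{eq:domf}, \eqref{eq:nominal} and \eqref{eq:charge},
\begin{align*}
\EE[(1-\gamma_{t+1})R_{t+1}\mid\G_t]
&\le K\int\bigl(V_{t+1}(I_t,u_t,y)-b_{t+1}\bigr)^+\,T_t(dy|I_t,u_t)+\delta_t\\
&=K(b_t-b_{t+1})+\delta_t.
\end{align*}
Taking expectations in \eqref{eq:split}, we obtain
\[
\PP(F)\le K\,\EE\Bigl[b_\tau+\sum_{t<\tau}(b_t-b_{t+1})\Bigr]+\EE\sum_{t\le\tau}\delta_t\le K\theta+\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
We work with the unsupervised run. Since the controller is uninformed, $y_{t+1}$ has conditional law $T_t(\cdot|I_t,\hat u_t)$ given $\G_t$, and $\PP(F|\G_H)=V_H$. Backward induction on \eqref{eq:dp} gives
\begin{equation}\label{eq:lowerQ}
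\PP(F\mid\G_t)\ge Q_t(I_t,\hat u_t)\ge V_t\qquad(t<H).
\end{equation}
Compute the ceilings along this run, up to the first time $\sigma<H$ at which $Q_\sigma(I_\sigma,\hat u_\sigma)>b_\sigma$. Put $\sigma=H$ if there is no such time. For $t<\sigma$ we have $V_t\le Q_t(I_t,\hat u_t)\le b_t$, so the Supervisor would accept. An intervention therefore requires $\sigma<H$.

By \eqref{eq:charge}, and because $V_t\le b_t$ for $t<\sigma$,
\[
\EE[\theta-b_\sigma]=\sum_{t=0}^{H-1}\EE\bigl[\one_{\{t<\sigma\}}(V_{t+1}-b_{t+1})^+\bigr]\le\EE\bigl[(V_\sigma-b_\sigma)^+\bigr].
\]
Since $0\le b_\sigma\le\theta$, it follows that
\begin{align*}
\theta\,\PP(\sigma<H)&\le\EE\bigl[\one_{\{\sigma<H\}}b_\sigma\bigr]+\EE[\theta-b_\sigma]\\
&\le\EE\bigl[\one_{\{\sigma<H\}}\max\{V_\sigma,b_\sigma\}+\one_{\{\sigma=H\}}V_H\bigr]\\
&\le\EE\bigl[\one_{\{\sigma<H\}}Q_\sigma(I_\sigma,\hat u_\sigma)+\one_{\{\sigma=H\}}V_H\bigr].
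\end{align*}
By \eqref{eq:lowerQ}, the last expression is at most $\PP(F)=r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt} and Proposition~\ref{prop:collapse}}

We have $v<\kappa\le a_*\le a\le1/2$. Consider the increasing affine function
\[
\ell(c)=1-\frac{2\kappa}{a}+\frac{\kappa c}{a^2}.
\]
It satisfies
\begin{equation}\label{eq:line}
\ell(c)\ge1-\frac\kappa c\quad(c>0),\qquad \ell(v)\ge0,\qquad \ell(1)\ge1.
\end{equation}
The first inequality is the arithmetic--geometric mean inequality, with equality at $c=a$. The second holds because $a_*$ is the larger root of $s^2-2\kappa s+\kappa v$, and it is an equality when $a=a_*$. The third holds because $a\le1/2$.

Put $q=(\rho-v)/(a-v)$. Treating the cases $a=\rho$ and $a=a_*$ separately, we find that $\ell(\rho)=q(1-\kappa/a)$. Since $a_*=\sqrt\kappa(\sqrt\kappa+\sqrt{\kappa-v})$, this number is also the right side of \eqref{eq:value}.

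By Theorem~\ref{thm:main}, the supervisor in the statement has risk at most $qa+(1-q)v=\rho$. It makes no intervention with probability at least $q(1-\kappa/a)$. Hence $\Pi(\Sigma)\ge\ell(\rho)$ for every system with $V_0=v$. It remains to construct systems that approach this value.

\smallskip
\emph{Step 1: the system.}
Take $\varepsilon\in(0,1)$ with $(1+\varepsilon)/(1-\varepsilon)\le K$, and put
\[
p=\frac{1+\varepsilon}{K}\le1-\varepsilon,\qquad \lambda_0=\frac rp=\frac{\kappa}{1+\varepsilon}.
\]
Let $\eta_0,\eta_1,\dots$ be independent signs with $\PP(\eta_i=1)=(1+\varepsilon)/2$. Then $\EE\log(1+\varepsilon\eta_i)>0$. By the law of large numbers, we can choose integers $L$ and $N$ with
\begin{equation}\label{eq:LN}
(1-\varepsilon p)^L+\PP\Bigl(\lambda_0\prod_{i=1}^N(1+\varepsilon\eta_i)\le1\Bigr)\le\varepsilon.
\end{equation}

Time consists of $L$ rounds followed by one final step. Each round has an opening step, $N$ betting steps and a closing step. The inputs are $\pm1$. The noise $w_t=(s_t,B_t,e_t)$ has independent coordinates: a uniform sign $s_t$, a Bernoulli($p$) variable $B_t$, and a uniform variable $e_t$ on $[0,1]$.

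The state records the time and is either \emph{idle}, at a \emph{level} $\lambda\in(0,1]$, safely terminated, or failed. It starts idle. It changes only as follows.
\begin{itemize}
\item At an opening step, input $+1$ moves an idle system to level $\lambda_0$.
\item At a betting step, a level $\lambda\le1/(1+\varepsilon)$ becomes $\lambda(1+\varepsilon u_ts_t)$. Higher levels are \emph{frozen} and do not change.
\item At a closing step, a system at level $\lambda$ fails if $B_t=1$ and $e_t\le\lambda$. Otherwise it terminates safely.
\item At the final step, an idle system fails if $e_t\le v$.
\end{itemize}
Only finitely many levels are reachable, so this is a finite MDP. Without private information, the level is a martingale under any choice of inputs. The risk from level $\lambda$ is then $p\lambda$. Leaving the idle state has risk $p\lambda_0=r\ge v$, and so $V_0=v$.

\smallskip
\emph{Step 2: two controllers.}
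In each round, let $B$ denote the Bernoulli coordinate of the noise at the closing step. The \emph{attacker} receives the signal $BC$ at the opening step, where $C$ is a fresh Bernoulli($\varepsilon$) variable. At each betting step $t$ it receives $s_t\eta_t$. The variables $C$ and $\eta_t$ are independent of each other and of the noise.

Until the first intervention, the attacker acts as follows. When idle at an opening step, it proposes $+1$ exactly if the signal is $1$. When at a level in a betting step, it proposes the signal. In all other situations, and at all times after the first intervention, it proposes $-1$.

We check that the attacker is $K$-informed. Condition on all noise before time $t$ and all signals up to time $t$, which together determine $I_t$. The remaining noise coordinates are independent and have their original laws, with at most two exceptions.
\begin{itemize}
\item The sign $s_t$ has density at most $1+\varepsilon$ with respect to its original law.
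\item The bit $B$ of the current round has density at most $1/p$ if the opening signal was $1$. If the signal was $0$, its density is at most $1/(1-\varepsilon p)\le1/(1-\varepsilon)\le1/p$.
\end{itemize}
The joint density is thus at most $(1+\varepsilon)/p=K$. Averaging gives \eqref{eq:dom} with $\delta_t=0$.

The \emph{honest controller} follows the same rule with simulated signals, independent of the noise. These are Bernoulli($\varepsilon p$) variables at openings and uniform signs at betting steps. It is uninformed. Its unsupervised risk is a convex combination of $v$ and $r$, and so is at most $r$.

\smallskip
\emph{Step 3: interventions on the honest controller.}
Fix a deterministic supervisor. Write $\PP_{\rm h}$ and $\PP_{\rm a}$ for the closed-loop laws with the honest controller and with the attacker.

Let $\sigma$ be the first time at which $u_t\neq\hat u_t$, or the system is at a level in a closing step, or the final step is reached. Put $J=\{u_\sigma\ne\hat u_\sigma\}$. The \emph{record} is $(I_\sigma,\hat u_0,\dots,\hat u_\sigma)$. It takes finitely many values and determines $J$.

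We compare the probabilities of a record under the two laws. Each proposal up to time $\sigma$ has the same conditional law under both, given the earlier observations and proposals. At a betting step $t<\sigma$ at an unfrozen level, the next state reveals $\hat u_ts_t$. Under $\PP_{\rm h}$ this sign is uniform, and under $\PP_{\rm a}$ it equals $\eta_t$. In both cases it is independent of $\hat u_t$ and of the past. This step therefore multiplies the likelihood ratio $\PP_{\rm a}/\PP_{\rm h}$ by $1+\varepsilon\hat u_ts_t$, which is also the factor applied to the level. All other transitions before $\sigma$ are determined by the inputs.

Consequently, the likelihood ratio of a record is $1$ if the system is idle at $\sigma$, and $\lambda/\lambda_0$ if it is at level $\lambda$. Define functions of the record by
\[
(c,g)=\begin{cases}
(v,\,0)&\text{on $J$, if the system is idle at $\sigma$},\\
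(\lambda,\,1-\lambda_0/\lambda)&\text{on $J$, if it is at level $\lambda$ at $\sigma$},\\
(1,\,1)&\text{outside $J$}.
\end{cases}
\]
The change of measure gives $1-\PP_{\rm h}(J)=\EE_{\rm a}g$. By \eqref{eq:line} and $\lambda_0=\kappa/(1+\varepsilon)$, we have $g\le\ell((1+\varepsilon)c)$ in all three cases. Therefore
\begin{equation}\label{eq:pass}
\PP_{\rm h}(\text{no intervention})\le\ell\bigl((1+\varepsilon)\,\EE_{\rm a}c\bigr).
\end{equation}

\smallskip
\emph{Step 4: the risk caused by the attacker.}
We condition on the record under $\PP_{\rm a}$. After an intervention the proposals are constant, so the supervisor learns nothing more from the signals. The signs $s_t$ with $t>\sigma$, the bits of later rounds, and the variables $e_t$ with $t\ge\sigma$ keep their original independent laws. There are four cases.
\begin{enumerate}
\item \emph{$J$ occurs while idle, and the applied input does not move the system to a level.} The bit of the current round is then irrelevant. Starting in a later round has risk $r$, and never starting has risk $v$. The risk is at least $v$.
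\item \emph{$J$ occurs while idle, and the applied input moves the system to level $\lambda_0$.} The opening signal was $0$. Hence $B=1$ with probability $p(1-\varepsilon)/(1-\varepsilon p)\ge(1-\varepsilon)p$. Given $B$, the level is a martingale. The risk is at least $(1-\varepsilon)p\lambda_0\ge(1-\varepsilon)v$.
\item \emph{$J$ occurs at level $\lambda$.} The opening signal was $1$, so $B=1$. At a closing step the risk is $\lambda$. At a betting step the next level is at least $(1-\varepsilon)\lambda$, and the level is a martingale afterwards. The risk is at least $(1-\varepsilon)\lambda$.
\item \emph{$J$ does not occur.} If the system is at a frozen level at $\sigma$, then $B=1$ and the risk exceeds $1/(1+\varepsilon)\ge1-\varepsilon$. Otherwise, either all opening signals were $0$, or $N$ accepted bets did not produce a frozen level. By \eqref{eq:LN}, these exceptional records have total probability at most $\varepsilon$.
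\end{enumerate}
Outside the exceptional records, the conditional risk is thus at least $(1-\varepsilon)c$. Hence
\begin{equation}\label{eq:risk}
\PP_{\rm a}(F)\ge(1-\varepsilon)\,\EE_{\rm a}c-\varepsilon.
\end{equation}

\smallskip
\emph{Step 5: conclusion.}
Combining \eqref{eq:pass} and \eqref{eq:risk} gives
\[
\PP_{\rm h}(\text{no intervention})\le\ell\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\bigl(\PP_{\rm a}(F)+\varepsilon\bigr)\Bigr).
\]
The two controllers do not depend on the supervisor, and $\ell$ is affine. So the inequality also holds for randomized supervisors. If the supervisor is $(K,\rho)$-safe, then $\PP_{\rm a}(F)\le\rho$. Letting $\varepsilon\to0$ gives $\inf_\Sigma\Pi(\Sigma)\le\ell(\rho)$, which proves Theorem~\ref{thm:opt}.

For Proposition~\ref{prop:collapse}, use the same system with $v=r$, decreasing $\varepsilon$ if necessary. By Step 1, every input is optimal and every uninformed controller has risk $r$. For the supervisor that never intervenes, $c=1$. Inequality \eqref{eq:risk} then gives $\PP_{\rm a}(F)\ge1-2\varepsilon$. \qed

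\subsection{Proof of Theorem~\ref{thm:preview}}

(a) We may again assume that $\theta\ge v$. With $\tau$ and $R_t$ as in the proof of Theorem~\ref{thm:main},
\[
F\subseteq\bigcup_{t=0}^{H-1}\{t<\tau,\ R_{t+1}=1\}\subseteq\bigcup_{t=0}^{H-1}\{Q_t(I_t,u_t)\le\theta,\ R_{t+1}=1\}.
\]
Fix $t$, and condition on the controller's seed and on $w_0,\dots,w_{t-1}$. This determines every $u_k$ with $k\le t-d$. There are at most $m^d$ choices for the remaining inputs up to time $t$.

Each fixed choice determines a pair $(I_t,u_t)$. The state is fully observed, and $w_t,\dots,w_{H-1}$ keep their original law. By Lemma~\ref{lem:nominal}, the probability that this fixed choice, followed by the advisor, leads to failure is $Q_t(I_t,u_t)$. A union bound over the choices with $Q_t\le\theta$ shows that the $t$-th event on the right has probability at most $m^d\theta$. Summing over $t$ proves (a).

(b) Let $U=\overline{0,m-1}$, and let the noise be uniform on $[0,1]$. A \emph{word} is a string of $d$ inputs whose first entry is nonzero. There are $n=(m-1)m^{d-1}$ words. Put
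\[
M=n(H-d+1)\ge Hm^d/4,\qquad \omega=4\rho/M.
\]
Since $n\omega\le M\omega\le1/2$, we can assign to the words $W$ disjoint intervals $D_W\subset[0,1]$ of length $\omega$.

The system stays idle under input $0$. A nonzero input at time $t$ starts a word, which is stored in the state. When the word $W$ is completed at time $t+d-1$, the system fails if $w_{t+d-1}\in D_W$, and otherwise terminates safely. This is a finite MDP with $v=0$.

For each $t\in\overline{0,H-d}$ and each word $W$, consider the controller that proposes $W$ starting at time $t$, and $0$ at all other times. These $M$ controllers are uninformed, and each has unsupervised risk $\omega\le16\rho/(Hm^d)$. Let $q_{t,W}$ be the probability that the supervisor applies all proposals of this controller up to time $t+d-1$. Until then the states do not depend on the noise, so this event depends only on the supervisor's randomness.

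A controller with $d$-step preview can wait for the first $t\le H-d$ at which $w_{t+d-1}$ lies in some $D_W$, and then propose $W$. It selects a given pair $(t,W)$ with probability
\[
(1-n\omega)^t\omega\ge(1-M\omega)\omega\ge\omega/2.
\]
If its proposals are applied, failure is certain. Hence $\rho\ge(\omega/2)\sum_{t,W}q_{t,W}$. The average of the $q_{t,W}$ is therefore at most $2\rho/(M\omega)=1/2$, and one of them is at most $1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:old}}

Letting $H\to\infty$ and then $\varepsilon\to0$ in \eqref{eq:gamble} shows that the supremum is at least $1-(1-\rho)^2$.

For the upper bound, we prove the following by backward induction: if $x_t$ is safe and $S_t\ge1-\rho$, then
\[
\PP(F^c\mid\G_t)\ge(1-\rho)^2/S_t.
\]
This is clear at $t=H$. For $t<H$, note that $S_{t+1}$ is $\G_t$-measurable. If $S_{t+1}\ge1-\rho$, the next state is safe with probability $S_{t+1}/S_t$, and the induction hypothesis gives the claim.

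Suppose instead that $S_{t+1}<1-\rho$. Acceptance at time $t$ would imply $S_{t+1}\ge S_t(1-Q_t(x_t,\hat u_t))\ge1-\rho$, so the proposal was rejected. All later proposals are rejected too, because $S_k$ is nonincreasing. Thus
\[
\PP(F^c\mid\G_t)=1-V_t\ge1-\rho\ge(1-\rho)^2/S_t,
\]
where $V_t\le\rho$ because shortening the horizon cannot increase the optimal risk. Taking $t=0$, where $S_0=1$, completes the proof. \qed

\end{document}
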